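# Linear Contextual Bandits with Shared and Hybrid Payoff: Optimal Regret at the Cost of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear contextual bandits with $K$ arms, $d$ parameters and contexts drawn i.i.d. from an arbitrary unknown distribution. Known algorithms with near-optimal regret maintain a design matrix. Known algorithms that avoid it assume structure such as diversity or low rank, or lose a polynomial factor in the regret. We show that no such trade-off is needed.

Our algorithm `ProbeSGD` has expected regret $O(\sqrt{dT\log K})$ for every horizon $T$. It stores $\tilde O(d)$ numbers and runs in time nearly linear in the number of non-zero feature entries. The regret bound hides no logarithm and needs only a bound on the noise variance. Together with a variant for very many arms, it determines the minimax regret for i.i.d. contexts as $\Theta(\sqrt{dT\min\{d,\log K\}})$ for $T\ge d^2$.

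In the hybrid setting, with $d_1$ shared parameters and $d_2$ parameters per arm, the norm of the parameter vector grows with $K$. A second algorithm, `HyProbeSGD`, uses momentum to remove this norm from the leading term. Its regret is $O(\sqrt{(d_1+d_2K)T\log K})$ plus a term polylogarithmic in $T$. It needs $\tilde O(d_1+d_2K)$ memory and no diversity assumption.

**Keywords:** Linear Contextual Bandits, Hybrid Payoff, Stochastic Gradient Descent, Minimax Regret

## 1 Introduction

A learner in a linear contextual bandit repeatedly sees $K$ feature vectors, picks one, and observes a noisy linear function of it. In the *shared* setting one parameter vector serves all arms. The *hybrid* setting of Li et al. (2010) has $d_1$ shared parameters and $d_2$ further parameters for each arm, for a total of $d=d_1+d_2K$.

Das and Sinha (2024) look for a practical hybrid algorithm with a provable guarantee. They obtain regret $\tilde O(\sqrt{dKT})$ for `LinUCB` and $\tilde O(\sqrt{K^3T}+\sqrt{dKT})$ for their `HyLinUCB`. Both bounds need $T=\tilde\Omega(K^4)$ and a diversity condition on the features that the algorithm itself selects. They ask for sharper bounds and for guarantees under other conditions on the contexts.

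A more general question lies behind theirs. The rate $\tilde O(\sqrt{dT})$ is statistically attainable, but the algorithms that attain it measure uncertainty with an inverse design matrix. Supervised linear regression needs no such matrix, because one pass of stochastic gradient descent (SGD) is already rate-optimal. Can optimal *exploration* also be had at the cost of SGD? We prove that it can, for every distribution of the contexts.

### 1.1 Our Contributions

1. We introduce `ProbeSGD`, which has expected regret $O(\sqrt{dT\log K})$ when features and parameter lie in the unit ball (Theorem 1). It has no burn-in period and no eigenvalue condition. It keeps $O(\log^2(KT))$ vectors and never forms a matrix (Proposition 4).

2. We introduce `HyProbeSGD`, which has the same cost and moves the parameter norm out of the leading term (Theorem 2). In the hybrid setting its leading term is $O(\sqrt{(d_1+d_2K)T\log K})$ (Corollary 3). Relative to Das and Sinha's bounds, $\sqrt K$ becomes $\sqrt{\log K}$ and diversity is not needed.

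3. We determine the minimax regret of the shared setting with i.i.d. contexts up to a universal constant, for every number of arms (Theorem 5). The factor $\sqrt{\log T}$ that is unavoidable for arbitrary context sequences (Li et al., 2019) is therefore absent for stochastic ones.

The table compares guarantees in the shared setting. Logarithms are omitted from the last column.

| Algorithm | Contexts | Regret | Memory |
|---|---|---|---|
| `VCL-SupLinUCB` (Li et al., 2019) | oblivious | $\sqrt{dT\log K\log T}\,\mathrm{poly}(\log\log KT)$ | $d^2$ |
| `SquareCB` with gradient descent (Foster and Rakhlin, 2020) | adaptive | $O(\sqrt K\,T^{3/4})$ | $d$ |
| `FALCON` with averaged SGD (Section 1.3) | i.i.d. | $\tilde O(\sqrt{KdT})$ | $d$ |
| `ProbeSGD` | i.i.d. | $O(\sqrt{dT\log K})$ | $d$ |

### 1.2 Additional Remarks on Contributions

**Main idea:** SGD run from a random start on pure-noise labels returns a random vector $g$, which we call a *probe*. In every direction $a$, the number $|\langle a,g\rangle|$ is comparable, from above and from below, to the usual elliptical width. We sample arms in proportion to the product of these numbers over the probes computed so far. After about $\log K$ probes, the average of these policies explores optimally up to a constant. The geometric mean of the same numbers then serves as the confidence width.

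**Assumptions:** Das and Sinha do not require i.i.d. contexts and bound the regret with high probability, so their setting and ours are not nested. Ours is a condition on the environment alone and covers their synthetic experiments. Their proofs also carry inverse powers of the diversity constant, which is at most $1/\max\{d_1,d_2\}$.

**Scope:** We bound expected regret for a known horizon, and we count real numbers and arithmetic operations. The constants are not optimized, and those of `HyProbeSGD` are very large. We report no experiments. In the hybrid setting our leading term is optimal up to a factor of at most $O(\sqrt{\log K})$.

### 1.3 Related Work

The rate $\tilde O(\sqrt{dT})$ goes back to Auer (2002) and Chu et al. (2011). Li et al. (2019) nearly settle its logarithms for oblivious contexts. For adaptive contexts a polynomial dependence on $K$ is necessary (Jin, 2026). For stochastic contexts, Ruan et al. (2021) combine phased elimination with distributional optimal design, and we follow this outline. See also Hanna et al. (2023), who obtain $O(d\sqrt{T\log T})$ for general action sets, and Yu and Oh (2026). To our knowledge, the bounds in this line all carry further logarithms in $d$ or $T$, and none is attained in nearly linear memory.

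Several works aim to avoid the design matrix. Sketching relies on a small spectral tail or on clusters of low rank (Kuzborskij et al., 2019; Yang et al., 2026). The SGD method of Ding et al. (2021) assumes diversity. Inverse gap weighting with gradient descent needs no structure but has regret of order $T^{3/4}$ (Abe and Long, 1999; Foster and Rakhlin, 2020). The strongest linear-memory baseline we know inserts averaged SGD (Bach and Moulines, 2013) into `FALCON` (Simchi-Levi and Xu, 2022), and it pays a factor $\sqrt K$.

Our ingredients have the following origins.

- Regressing on noise to measure uncertainty appears in ensemble sampling (Lu and Van Roy, 2017). The closest work is Ash et al. (2022), who approximate the elliptical bonus this way. They analyze exact least squares and use SGD in practice.
- The multiplicative design update is due to Silvey et al. (1978). Cohen et al. (2019) analyze its averaged and sketched form for a fixed set of vectors.
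- Our analyses of the solvers are related to Bach and Moulines (2013) and Jain et al. (2018). The reweighting step adapts the Lewis-weight iteration of Cohen and Peng (2015).
- Robust means are combined with experimental design by Camilleri et al. (2021). Lowering the confidence level as the horizon approaches is the idea of `MOSS` (Audibert and Bubeck, 2009).

## 2 Problem Formulation

**Notations:** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|a\|_{\mathbf M}^2=a^\top\mathbf Ma$. Matrices are bold and $\preceq$ is the semidefinite order. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive universal constants. Throughout, $K,T\ge2$.

**Protocol:** In round $t$ the learner sees a context $\mathcal X_t=(a_{1,t},\dots,a_{K,t})$ with $a_{i,t}\in\mathbb R^d$. It plays an arm $i_t$ and observes $r_t=\langle a_{i_t,t},\phi^*\rangle+\eta_t$. Its regret is
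$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{i\in[K]}\langle a_{i,t},\phi^*\rangle-\langle a_{i_t,t},\phi^*\rangle\Big).$$

**Assumption 1 (Stochastic contexts).** Each $\mathcal X_t$ is drawn from one unknown distribution, independently of everything before round $t$. The $K$ vectors within a context may be arbitrarily dependent.

**Assumption 2 (Boundedness).** We have $\|a_{i,t}\|\le1$ and $\|\phi^*\|\le B$ for a known $B\ge1$. Conditionally on everything up to and including the choice of $i_t$, the noise $\eta_t$ has mean $0$ and variance at most $1$.

**Reduction from the hybrid setting:** Here arm $i$ has features $x_i\in\mathbb R^{d_1}$ and $z_i\in\mathbb R^{d_2}$ of norm at most $1$. Its mean reward is $\langle x_i,\theta^*\rangle+\langle z_i,\beta_i^*\rangle$, where $\|\theta^*\|,\|\beta_i^*\|\le S$ and $S\ge1$. We use the embedding of Das and Sinha, rescaled:
$$a_i=\tfrac1{\sqrt2}(x_i,0,\dots,z_i,\dots,0),\qquad \phi^*=\sqrt2\,(\theta^*,\beta_1^*,\dots,\beta_K^*).$$
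Assumption 2 then holds with $d=d_1+d_2K$ and $B=S\sqrt{2(K+1)}$.

**More notations:** A *policy* $\pi$ maps a context to a distribution on $[K]$. Let $\mathbf\Sigma_\pi$ be the second moment of the feature that $\pi$ selects in a random context. The *effective dimension* is
$$d_T=\max\Big\{1,\ \sup_\pi\operatorname{tr}\big(T\mathbf\Sigma_\pi(T\mathbf\Sigma_\pi+\mathbf I)^{-1}\big)\Big\}\le d .$$

## 3 Algorithms and Analysis

Both algorithms are instances of Algorithm 1. Section 3.1 gives the basic instance and Section 3.2 the one for large $B$. Section 3.3 treats cost and optimality. The regret proofs are in the appendices.

### 3.1 `ProbeSGD`

A *solver* takes a start $w_0\in\mathbb R^d$, reads pairs $(v_1,y_1),\dots,(v_m,y_m)$ once, and returns a vector. The solver `SGD` sets
$$G_t=(\langle v_t,w_{t-1}\rangle-y_t)\,v_t,\qquad w_t=w_{t-1}-G_t, \tag{1}$$
and returns the average of $w_0,\dots,w_{m-1}$.

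A *probe* is the output of a solver when $w_0\sim\mathcal N(0,B^2\mathbf I)$ and the labels $y_t$ are fresh $\mathcal N(0,1)$ variables. Probes use no rewards.

Let $k_*$ be the least odd integer that is at least $\max\{13,\log_2K\}$. Let $L\ge0$ be the least integer with $k_*2^L\ge T$. Put
$$m_\ell=2^\ell,\qquad k_\ell=k_*+6(L-\ell).$$

---

**Algorithm 1** (inputs: a solver, a coefficient $\gamma$, a first phase $\ell_0$)

Set $\mathcal A_{\ell_0}(\mathcal X)=[K]$. For $\ell=\ell_0,\dots,L$, perform the following steps with $m=m_\ell$ and $k=k_\ell$. Stop after round $T$.

1. **Design.** For $j=1,\dots,k$:

   (a) Define $\pi_j(i\mid\mathcal X)\propto\prod_{s<j}|\langle a_i,g_s\rangle|$ on $\mathcal A_\ell(\mathcal X)$. Use the uniform distribution on this set if all products vanish.

   (b) Choose a weight function $\omega_j:\mathbb R^d\to(0,1]$.

   (c) Play $\pi_j$ for $m$ rounds. Compute a probe $g_j$ from the vectors $\sqrt{\omega_j(a)}\,a$, where $a$ is the played feature.

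2. **Estimation.** For $j=1,\dots,k$, start the solver at $0$ and play $m$ rounds. In each round, draw $J\in[k]$ uniformly, play $\pi_J$, and give the solver the pair $\big(\sqrt{\omega_J(a)}\,a,\ \sqrt{\omega_J(a)}\,r\big)$. Call the output $\hat\phi_j$.

3. **Elimination.** For any context $\mathcal X$, define
$$\hat\mu_i=\operatorname*{median}_{j\in[k]}\langle a_i,\hat\phi_j\rangle,\qquad W_\ell(\mathcal X)=\gamma\max_{i\in\mathcal A_\ell(\mathcal X)}\prod_{j=1}^k|\langle a_i,g_j\rangle|^{1/k},$$
$$\mathcal A_{\ell+1}(\mathcal X)=\Big\{i\in\mathcal A_\ell(\mathcal X):\ \hat\mu_i\ge\max_{i'\in\mathcal A_\ell(\mathcal X)}\hat\mu_{i'}-2W_\ell(\mathcal X)\Big\}.$$

---

The sets $\mathcal A_\ell(\mathcal X)$ are recomputed from the stored vectors whenever a context arrives. Phase $L$ alone has at least $T$ rounds, so the phases cover the horizon.

`ProbeSGD` divides the rewards by $B$, which reduces to the case $B=1$. It then runs Algorithm 1 with `SGD`, $\omega_j\equiv1$, $\gamma=32\sqrt{11}$ and $\ell_0=0$.

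**Theorem 1 (Regret of `ProbeSGD`).** Under Assumptions 1 and 2, for every $T$,
$$\mathrm{Reg}(T)\le CB\sqrt{d_T\,T\log K}\le CB\sqrt{dT\log K}.$$

The proof is in Appendix A. The algorithm does not know $d_T$, so it adapts to low-rank features without a sketch size to tune.

### 3.2 `HyProbeSGD`

In the hybrid setting $B$ is of order $\sqrt K$, so Theorem 1 loses this factor. The reason is that `SGD` behaves like ridge regression with regularizer $1$, whereas the right regularizer is $B^{-2}$. Momentum closes this gap.

The solver `MomSGD` has an integer parameter $n$. It runs `SGD` on the first $m/2$ pairs and sets $u_0=w_0$ equal to the output. On the remaining pairs, with $G_t$ as in (1) and $\alpha=1/16$, it iterates
$$u_t=u_{t-1}-\alpha B^2G_t,\qquad w_t=\big(1-\tfrac1n\big)(w_{t-1}-\alpha G_t)+\tfrac1nu_t. \tag{2}$$
It returns the average of $w_0,\dots,w_{m/2-1}$.

Rare features can destabilize (2), so we first reduce their weight. Let $q$ be the least odd integer that is at least $2\log_2T+1$. In a phase with parameters $m$ and $k$, put $n=\lfloor m/q^2\rfloor$ and $\tau=2^{-38}/(kB^2)$.

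---

**Algorithm 2** (weights for a policy $\pi$)

Set $\omega^{(0)}\equiv1$. For $s=0,\dots,q-1$:

1. Play $\pi$ for $q$ blocks of $n$ rounds. In each block, compute an `SGD` probe with start $\mathcal N(0,\mathbf I)$ from the vectors $\sqrt{\omega^{(s)}(a)}\,a$.
2. Let $\hat\sigma_s(a)$ be the median of $|\langle a,g\rangle|$ over these $q$ probes. Set $\omega^{(s+1)}(a)=\min\{1,\tau/\hat\sigma_s(a)\}$, with $\tau/0=\infty$.

Return $\omega^{(q)}$.

---

`HyProbeSGD` is Algorithm 1 with `MomSGD`, with $\omega_j$ computed by Algorithm 2 for $\pi_j$, and with $\gamma=32\sqrt{3300}$. Its first phase is the least $\ell_0$ with $2^{\ell_0}\ge2q^2B^2$. If $\ell_0>L$, it plays arbitrarily.

**Theorem 2 (Regret of `HyProbeSGD`).** Under Assumptions 1 and 2, for every $T$,
$$\mathrm{Reg}(T)\le C\sqrt{dT\log K}+CB^4d\log^6(KT).$$

The proof is in Appendix B. The reduction of Section 2 gives the following.

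**Corollary 3 (Hybrid payoff).** In the hybrid setting with i.i.d. contexts, `HyProbeSGD` satisfies
$$\mathrm{Reg}(T)\le C\sqrt{(d_1+d_2K)\,T\log K}+CS^4K^2(d_1+d_2K)\log^6(KT).$$

For constant $S$, the first term dominates once $T=\tilde\Omega(K^4d)$.

### 3.3 Cost and Optimality

**Proposition 4 (Cost).** Both algorithms store $O(d\log^2(KT))$ numbers between rounds. If $\mathcal X_t$ has $\mathrm{nnz}_t$ non-zero entries, their total number of operations is
$$O\Big(\log^2(KT)\sum_{t\le T}(K+\mathrm{nnz}_t)+d\log^5(KT)\Big).$$

*Proof.* The algorithms keep $2k_\ell$ vectors for each phase and $O(k_\ell q)$ vectors for the weights of the current phase. This is $O(\log^2(KT))$ vectors in all. Choosing an arm requires their inner products with the $K$ features, followed by medians and products.

A solver step needs only the coordinates in the support of $v_t$. On any other coordinate, the iterates and their running sum evolve by a fixed linear map of dimension at most $3$. That coordinate can be brought up to date by repeated squaring when it is next needed. Finally, there are $O(\log^4(KT))$ solver runs, and starting or finishing one costs $O(d\log T)$. ∎

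In the hybrid setting, the memory is thus nearly the number of parameters, and the time is nearly that of reading the features. By comparison, the blocks of the design matrix of `HyLinUCB` occupy $\Theta(d_1^2+Kd_1d_2+Kd_2^2)$ numbers.

**Theorem 5 (Minimax regret).** Under Assumptions 1 and 2 with $B=1$ and $T\ge d^2$, the minimax regret over all algorithms is
$$\Theta\Big(\sqrt{dT\min\{d,\log K\}}\Big),$$
and `ProbeSGD` attains it whenever $K\le2^d$. In the hybrid setting with $T\ge d_1^2+Kd_2^2$, every algorithm has regret at least
$$c\sqrt{(d_1\min\{d_1,\log K\}+d_2K)\,T}$$
on some instance with i.i.d. contexts.

The proof is in Appendix C. The lower bounds use standard constructions and are included for completeness.

## 4 Conclusion and Future Work

With i.i.d. contexts, optimal exploration in linear bandits requires neither diversity nor a design matrix. A polylogarithmic number of SGD runs gives the minimax regret up to a constant when $K\le 2^d$. Momentum extends the leading term to the hybrid setting.

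Three questions remain. The first is whether $\log K$ can be removed from the arm-specific part of the hybrid bound. The second is how far the additive term of Theorem 2 can be reduced. The third is whether probes extend to generalized linear rewards, where the solver is no longer linear in its labels.

## Appendix A: Regret Analysis of `ProbeSGD`

**Notations.** Suppose a solver reads $m$ i.i.d. vectors $v_t$ of norm at most $1$ with second moment $\mathbf\Sigma$. Put
$$\mathbf V=m\mathbf\Sigma+B^{-2}\mathbf I.$$
We call the solver *$\kappa$-accurate* for this distribution if its probe satisfies $\mathbb E\,gg^\top\preceq\kappa\mathbf V^{-1}$.

In our algorithms, the vectors read in any one solver run are i.i.d. conditionally on the history before that run. For the analysis we let play continue past round $T$ until phase $L$ ends.

### A.1 Proof of Theorem 1

We use two lemmas about solvers, proved in Appendix A.2.

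**Lemma 6.** The following hold for both `SGD` and `MomSGD`.

1. For every $a\ne0$, the probe satisfies $\mathbb E\big(\|a\|_{\mathbf V^{-1}}/|\langle a,g\rangle|\big)^{1/2}\le2$.
2. If the solver is $\kappa$-accurate in a run of Step 2, then, conditionally on the history before the run, $\mathbb E(\hat\phi_j-\phi^*)(\hat\phi_j-\phi^*)^\top\preceq\kappa\mathbf V^{-1}$.

**Lemma 7.** For $B=1$, `SGD` is $11$-accurate for every distribution on the unit ball.

The next two lemmas apply to any instance of Algorithm 1 that uses one of our solvers, has $\gamma=32\sqrt\kappa$, and satisfies the following in each phase $\ell$.

- **(P1)** For each $j$, we have $\|\langle a,g_j\rangle\|_{L^{6/5}}\le\varepsilon_\ell$, where $a$ is selected by $\pi_j$ in an independent context.
- **(P2)** Almost surely, the solver is $\kappa$-accurate for the mixture used in Step 2.
- **(P3)** The phase has a deterministic length of at most $3k_\ell m_\ell$.

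Write $\mu_i=\langle a_i,\phi^*\rangle$. The amount by which the width fails to cover the error is
$$X_\ell(\mathcal X)=\Big(\max_{i\in\mathcal A_\ell(\mathcal X)}|\hat\mu_i-\mu_i|-W_\ell(\mathcal X)\Big)_+ .$$

**Lemma 8.** For a context $\mathcal X$ independent of the run,
$$\mathbb E\,W_\ell(\mathcal X)\le2\gamma\varepsilon_\ell,\qquad \mathbb E\,X_\ell(\mathcal X)\le2\gamma\varepsilon_\ell\,2^{\ell-L}.$$

*Proof.* **The width is small.** Define
$$P_j=\sum_{i\in\mathcal A_\ell(\mathcal X)}\prod_{s\le j}|\langle a_i,g_s\rangle|,\qquad Z_j=\sum_i\pi_j(i\mid\mathcal X)\,|\langle a_i,g_j\rangle|.$$
Then $P_0\le K$ and $P_j=P_{j-1}Z_j$. Since $K^{1/k}\le2$, the AM–GM inequality gives
$$\frac{W_\ell}\gamma\le P_k^{1/k}\le\frac2k\sum_{j=1}^kZ_j .$$
By Jensen's inequality and (P1), $\|Z_j\|_{L^{6/5}}\le\varepsilon_\ell$. Hence
$$\|W_\ell\|_{L^{6/5}}\le2\gamma\varepsilon_\ell, \tag{3}$$
which proves the first claim.

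**The width covers the error.** Condition on $\mathcal X$ and on the earlier phases. Fix $i\in\mathcal A_\ell(\mathcal X)$ with $a=a_i\neq0$. Arms with $a_i=0$ have no error and can be ignored.

Let $\mathbf V_j$ be the matrix $\mathbf V$ of the run that produces $g_j$. The matrix of the mixture is $\bar{\mathbf V}=\frac1k\sum_j\mathbf V_j$. Put $s_j=\|a\|_{\mathbf V_j^{-1}}$ and $\bar s=\|a\|_{\bar{\mathbf V}^{-1}}$. The function
$$\mathbf V\mapsto\|a\|_{\mathbf V^{-1}}^{-2}=\min\{u^\top\mathbf Vu:\langle a,u\rangle=1\}$$
is concave. Together with AM–GM, this gives $\bar s\le\prod_js_j^{1/k}$. Define
$$U_i=\frac{|\hat\mu_i-\mu_i|}{\bar s},\qquad R_i=\prod_{j=1}^k\Big(\frac{s_j}{|\langle a,g_j\rangle|}\Big)^{1/k}.$$
It follows that
$$|\hat\mu_i-\mu_i|\le U_iR_i\,W_\ell/\gamma. \tag{4}$$

Each $s_j$ is determined before the run that produces $g_j$. Applying Lemma 6(1) successively gives $\mathbb ER_i^{k/2}\le2^k$.

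Next, let $e_j=|\langle a,\hat\phi_j-\phi^*\rangle|/\bar s$. At least $(k+1)/2$ of the $e_j$ are at least $U_i$. Therefore
$$U_i^{k+1}\le\sum_{I\subseteq[k],\ |I|=(k+1)/2}\ \prod_{j\in I}e_j^2 .$$
By Lemma 6(2), each $e_j^2$ has conditional mean at most $\kappa$ given the history before its run. So, conditionally on Step 1, $\|U_i\|_{L^{k+1}}\le2\sqrt\kappa$. Since $R_i$ is determined by Step 1,
$$\mathbb E\Big(\frac{U_iR_i}\gamma\Big)^{k/2}\le\Big(\frac{2\sqrt\kappa}{\gamma}\Big)^{k/2}2^k=2^{-k}. \tag{5}$$

Let $Y=\max_i(U_iR_i/\gamma-1)_+$. As $k/2\ge6$, we have $(y-1)_+^6\le y^{k/2}$ for all $y\ge0$. Thus (5) gives $\mathbb EY^6\le K2^{-k}\le2^{-6(L-\ell)}$, and this bound also holds unconditionally. By (4), $X_\ell\le W_\ell Y$. Hölder's inequality and (3) complete the proof. ∎

**Lemma 9.** We have
$$\mathrm{Reg}(T)\le2B\min\{T,\,3k_{\ell_0}m_{\ell_0}\}+52\gamma\sum_{\ell_0\le\ell<L}k_\ell m_\ell\varepsilon_\ell .$$

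*Proof.* Fix a context, and let $\mu^{(\ell)}$ be the largest mean in $\mathcal A_\ell$. All errors on $\mathcal A_\ell$ are at most $W_\ell+X_\ell$.

The arm with the largest estimate always survives. If a best arm of $\mathcal A_\ell$ is removed, its estimate is lower than the largest by more than $2W_\ell$. In either case, $\mu^{(\ell)}-\mu^{(\ell+1)}\le2X_\ell$. Moreover, every $i\in\mathcal A_{\ell+1}$ satisfies $\mu^{(\ell)}-\mu_i\le4W_\ell+2X_\ell$.

Hence a round of phase $\ell+1$ has regret at most $4W_\ell+2\sum_{\ell'\le\ell}X_{\ell'}$. Its context is independent of the earlier phases, so Lemma 8 applies.

Phase $\ell+1$ has at most $6k_\ell m_\ell$ rounds, so $W_\ell$ contributes at most $48\gamma k_\ell m_\ell\varepsilon_\ell$. The term $X_\ell$ occurs in at most $T\le k_*2^L$ rounds and contributes at most $4\gamma k_*m_\ell\varepsilon_\ell$. Each round of the first phase costs at most $2B$. ∎

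If $L\ge1$, then $2^L\le2T/k_*$. Hence $m_\ell\le T$ in all cases, and
$$\sum_{0\le \ell<L}k_\ell\sqrt{m_\ell}\le C\sqrt{k_*T}\le C\sqrt{T\log K}. \tag{6}$$
Indeed, the sum is empty if $L=0$, and otherwise it is at most $2^{L/2}\sum_{s\ge1}(k_*+6s)2^{-s/2}$.

**Proof of Theorem 1.** After dividing the rewards by $B$, we may assume $B=1$. Property (P3) is immediate, and Lemma 7 gives (P2) with $\kappa=11$. Conditionally on $\pi_j$, Lemma 7 also gives
$$\mathbb E\langle a,g_j\rangle^2\le11\operatorname{tr}\big(\mathbf\Sigma_{\pi_j}(m\mathbf\Sigma_{\pi_j}+\mathbf I)^{-1}\big)\le\frac{11d_T}m .$$
So (P1) holds with $\varepsilon_\ell=\sqrt{11d_T/m_\ell}$. The first term of Lemma 9 is at most $2\min\{T,3k_*+18L\}\le C\sqrt{k_*T}$. By (6), the second is at most $C\sqrt{d_TT\log K}$. ∎

### A.2 Supporting Lemmas for A.1

**Proof of Lemma 6.** Both solvers return $\mathbf Pw_0+\sum_tc_ty_t$, where the matrix $\mathbf P$ and the vectors $c_t$ depend only on $v_1,\dots,v_m$. If $w_0=u$ and $y_t=\langle v_t,u\rangle$ for all $t$, then every $G_t$ vanishes and the output is $u$. Hence
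$$\mathbf P+\sum_tc_tv_t^\top=\mathbf I. \tag{7}$$
Given the $v_t$, the probe is a centered Gaussian vector with covariance
$$\mathbf\Gamma=B^2\mathbf P\mathbf P^\top+\sum_tc_tc_t^\top .$$

For part 1, let $s=\|a\|_{\mathbf V^{-1}}$ and $u=\mathbf V^{-1}a$. By (7) and Cauchy–Schwarz,
$$s^4=\Big(\langle\mathbf P^\top a,u\rangle+\sum_t\langle a,c_t\rangle\langle v_t,u\rangle\Big)^2\le a^\top\mathbf\Gamma a\cdot\Big(B^{-2}\|u\|^2+\sum_t\langle v_t,u\rangle^2\Big).$$
The last factor has mean $u^\top\mathbf Vu=s^2$. Therefore $\mathbb E[s^2/a^\top\mathbf\Gamma a]\le1$. A standard Gaussian $\xi$ has $\mathbb E|\xi|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. By Jensen's inequality,
$$\mathbb E\big(s/|\langle a,g\rangle|\big)^{1/2}=\mathbb E|\xi|^{-1/2}\cdot\mathbb E\big(s^2/a^\top\mathbf\Gamma a\big)^{1/4}\le2 .$$

For part 2, the labels are $y_t=\langle v_t,\phi^*\rangle+\tilde\eta_t$, where $\tilde\eta_t$ is the reward noise multiplied by $\sqrt{\omega_J(a)}\le1$. By (7),
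$$\hat\phi_j-\phi^*=-\mathbf P\phi^*+\sum_tc_t\tilde\eta_t .$$
Within the run, the vectors after $v_t$ are independent of everything up to and including $\tilde\eta_t$. So, given all the $v_t$, the $\tilde\eta_t$ are centered and uncorrelated, with variance at most $1$. Since $\phi^*\phi^{*\top}\preceq B^2\mathbf I$, the conditional second moment of the error is at most $\mathbf\Gamma$. Finally, $\mathbb E\mathbf\Gamma=\mathbb Egg^\top\preceq\kappa\mathbf V^{-1}$. ∎

**Proof of Lemma 7.** In a probe run, $w_t=(\mathbf I-v_tv_t^\top)w_{t-1}+y_tv_t$. For $\|v\|\le1$ we have $(\mathbf I-vv^\top)^2+vv^\top\preceq\mathbf I$. By induction, $\mathbb Ew_tw_t^\top\preceq\mathbf I$ for all $t$.

The vectors $N_t=G_t-\mathbf\Sigma w_{t-1}$ are martingale differences, and
$$\mathbb EN_tN_t^\top\preceq\mathbb EG_tG_t^\top=\mathbb E\Big[\big(1+v_t^\top\,\mathbb E[w_{t-1}w_{t-1}^\top]\,v_t\big)v_tv_t^\top\Big]. \tag{8}$$
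Thus $\mathbb EN_tN_t^\top\preceq2\mathbf\Sigma$. Summing (1) over $t$ gives
$$\mathbf Vg=g+w_0-w_m-\sum_{t=1}^mN_t .$$
For every $u$, the triangle and Cauchy–Schwarz inequalities now yield
$$\|\langle u,\mathbf Vg\rangle\|_{L^2}\le3\|u\|+\sqrt{2m\,u^\top\mathbf\Sigma u}\le\sqrt{11}\,\|u\|_{\mathbf V}.$$
Taking $u=\mathbf V^{-1}a$ for arbitrary $a$ proves the lemma. ∎

## Appendix B: Regret Analysis of `HyProbeSGD`

### B.1 Proof of Theorem 2

The following lemma is proved in Appendix B.2.

**Lemma 10.** Let $B^2\le n\le m/2$. Suppose that $v^\top(n\mathbf\Sigma+\mathbf I)^{-1}v\le1/(96B^2)$ almost surely. Then `MomSGD` is $3300$-accurate for the distribution of $v$.

In every phase $m\ge2q^2B^2$. Hence $B^2\le n\le m/2$ and $n\ge m/(2q^2)$.

Consider a call of Algorithm 2, and let $a$ denote a feature selected by $\pi$ in an independent context. Define
$$\mathbf Q_s=\mathbf I+n\,\mathbb E_a[\omega^{(s)}(a)aa^\top],\qquad\sigma_s(a)=\|a\|_{\mathbf Q_s^{-1}}\le1 .$$
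Put $D=2^{10}$. For the analysis, the *clipped algorithm* is the same as `HyProbeSGD`, except that each $\hat\sigma_s(a)$ is projected onto $[\sigma_s(a)/D,\,D\sigma_s(a)]$ before use.

**Lemma 11.** The regrets of `HyProbeSGD` and of the clipped algorithm differ by at most $4B$.

*Proof.* Work in the clipped run. Fix $a\ne0$ and one of the probes $g$ that define $\hat\sigma_s$. Lemmas 7 and 6(1), applied with $B=1$ and length $n$, give
$$\mathbb P\big(|\langle a,g\rangle|>D\sigma_s(a)\big)\le\frac{11}{D^2},\qquad\mathbb P\big(|\langle a,g\rangle|<\sigma_s(a)/D\big)\le\frac2{\sqrt D}.$$
Both are at most $1/16$. The $q$ probes are conditionally independent. So their median leaves the interval with probability at most $2\cdot2^q\,16^{-q/2}=2^{1-q}$.

Each round evaluates at most one function $\hat\sigma_s$. It does so at a fresh feature drawn from a policy that was fixed before the probes defining $\hat\sigma_s$ were computed. The bound above therefore applies to each round.

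With common randomness, the two algorithms agree for $T$ rounds except with probability $T2^{1-q}\le1/T$. The total regret on any path lies in $[0,2BT]$, which proves the claim. ∎

**Lemma 12.** In the clipped algorithm, the weights $\omega=\omega^{(q)}$ satisfy
$$\omega(a)\sigma_q(a)^2\le\frac1{128kB^2}\quad\text{for all }\|a\|\le1,\qquad\mathbb E_a\big[\sigma_q(a)\mathbb 1\{\omega(a)<1\}\big]\le\frac{CkB^2d}n .$$

*Proof.* Let $\delta_s\ge1$ be the least number with $\delta_s^{-1}\mathbf Q_{s-1}\preceq\mathbf Q_s\preceq\delta_s\mathbf Q_{s-1}$. Then $\delta_1\le n+1$.

The functions $\hat\sigma_s$ and $\hat\sigma_{s-1}$ agree up to a factor $D^2\sqrt{\delta_s}$. So do $\omega^{(s+1)}$ and $\omega^{(s)}$, and hence $\delta_{s+1}\le D^2\sqrt{\delta_s}$. By induction, $\delta_s\le D^4(n+1)^{2^{1-s}}$. In particular $\delta_q\le2D^4$, and for $a\neq0$,
$$2^{-31}\le\sigma_q(a)/\hat\sigma_{q-1}(a)\le2^{31}.$$

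It follows that $\omega\sigma_q^2\le\omega\sigma_q\le2^{31}\tau$, which is the first claim.

If $\omega(a)<1$, then $\omega\sigma_q\ge2^{-31}\tau$, so $\sigma_q\le2^{31}\tau^{-1}\omega\sigma_q^2$. The second claim follows from
$$\mathbb E_a[\omega\sigma_q^2]=\tfrac1n\operatorname{tr}\big((\mathbf Q_q-\mathbf I)\mathbf Q_q^{-1}\big)\le d/n. \qquad ∎$$

**Proof of Theorem 2.** If $\ell_0>L$, then $T\le2k_*q^2B^2$ and the trivial bound $2BT$ suffices. Otherwise, by Lemma 11, it is enough to analyze the clipped algorithm. We verify (P1)–(P3).

Property (P3) holds because Algorithm 2 uses $q^2n\le m$ rounds.

For (P2), let $\mathbf\Sigma_j$ be the second moment of $\sqrt{\omega_j(a)}\,a$ under $\pi_j$, and let $\bar{\mathbf\Sigma}$ be the average of the $\mathbf\Sigma_j$. Then
$$(n\bar{\mathbf\Sigma}+\mathbf I)^{-1}\preceq k\,(n\mathbf\Sigma_j+\mathbf I)^{-1}.$$
By Lemma 12, the hypothesis of Lemma 10 holds for each component and for the mixture. Thus the solver is $3300$-accurate in both Step 1(c) and Step 2.

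For (P1), condition on $\pi_j$ and $\omega_j$. Accuracy gives $\|\langle a,g_j\rangle\|_{L^{6/5}}\le C\big\|\,\|a\|_{\mathbf V_j^{-1}}\big\|_{L^{6/5}}$. We split according to the weight. First,
$$\mathbb E_a\big[\|a\|^2_{\mathbf V_j^{-1}}\mathbb 1\{\omega_j(a)=1\}\big]\le\operatorname{tr}(\mathbf\Sigma_j\mathbf V_j^{-1})\le d/m .$$
Second, $\mathbf V_j\succeq B^{-2}\mathbf Q_q$ and $\sigma_q\le1$, so Lemma 12 gives
$$\mathbb E_a\big[\|a\|^{6/5}_{\mathbf V_j^{-1}}\mathbb 1\{\omega_j(a)<1\}\big]\le B^{6/5}\cdot CkB^2d/n .$$
Hence (P1) holds with
$$\varepsilon_\ell=C\sqrt{d/m}+CB^{8/3}(kq^2d/m)^{5/6}.$$

The second term of $m\varepsilon_\ell$ equals $C(\sqrt{dm})^{1/3}\big(B^4d(kq^2)^{5/4}\big)^{2/3}$. By the weighted AM–GM inequality,
$$m\varepsilon_\ell\le C\sqrt{dm}+CB^4d(kq^2)^{5/4}.$$
The numbers $k_\ell$, $q$ and $L$ are all $O(\log(KT))$, and $m_{\ell_0}\le4q^2B^2$. Lemma 9 and (6) now give the stated bound. ∎

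### B.2 Supporting Lemmas for B.1

Put $p=m/2$, so that $B^2\le n\le p$. For $\lambda\in[0,1]$, consider the scalar version of (2) with $u_0=w_0$ and $G_t=\lambda w_{t-1}+N_t$. By linearity,
$$w_t=f_t(\lambda)\,w_0-\sum_{s=1}^tb_{t-s}(\lambda)\,N_s \tag{9}$$
for some polynomials $f_t$ and $b_t$, with $f_t(0)=1$. Write $\bar f=\frac1p\sum_{t<p}f_t$ and $\bar b_j=\sum_{t\le j}b_t$.

**Lemma 13.** For $\lambda\in(0,1]$,
$$|f_t|\le2,\qquad|\bar b_j|\le\frac3\lambda,\qquad\lambda\sum_{t\ge0}b_t^2\le\frac14+\frac{2B^2}{n\lambda+1},\qquad\bar f^{\,2}\le\frac{144}{pB^2\lambda}.$$

*Proof.* Set $\zeta=1/n$, $\varrho=(1-\zeta)(1-\alpha\lambda)$ and $h=\zeta\alpha B^2\lambda$. Then
$$h\le\alpha\lambda\le\alpha(\lambda+\zeta)\le1-\varrho. \tag{10}$$
Write $\Delta y_t=y_t-y_{t-1}$. Take $w_0=0$ and extend all sequences by zero to $t\le0$. Differencing (2) gives
$$\Delta w_t=\varrho\,\Delta w_{t-1}-hw_{t-1}-\alpha(1-\zeta)\Delta N_t-\zeta\alpha B^2N_t .$$
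Let $\psi$ be the solution of
$$\Delta y_t=\varrho\,\Delta y_{t-1}-hy_{t-1}\qquad(t\ge1) \tag{11}$$
with $\psi_{-1}=0$ and $\psi_0=1$. Then
$$b_t=\alpha(1-\zeta)\Delta\psi_t+\zeta\alpha B^2\psi_t .$$
Put $\chi_t=1-h\sum_{0\le s<t}\psi_s$. Summing (11) shows that $\chi_t=\psi_t-\varrho\psi_{t-1}$ for $t\ge0$. It follows that $\chi$ solves (11) with $\chi_{-1}=\chi_0=1$.

For any solution of (11), the energy $E_t=hy_t^2+\varrho(\Delta y_t)^2$ satisfies
$$E_t-E_{t-1}=-\varrho(\Delta y_t-\Delta y_{t-1})^2-(2-2\varrho-h)(\Delta y_t)^2\le-(1-\varrho)(\Delta y_t)^2 .$$
For $\chi$ we have $E_0=h$ and $\Delta\chi_t=-h\psi_{t-1}$. For $\psi$ we have $E_0=h+\varrho\le1$. Consequently,
$$|\chi_t|\le1,\qquad\sum_{t\ge0}\psi_t^2\le\frac1{h(1-\varrho)},\qquad|\psi_t|\le\frac1{\sqrt h},\qquad\sum_{t\ge0}(\Delta\psi_t)^2\le\frac2{1-\varrho}.$$
The identity $\psi_t=\varrho\psi_{t-1}+\chi_t$ also gives $|\psi_t|\le1/(1-\varrho)$.

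These bounds and (10) yield the third claim:
$$\lambda\sum_tb_t^2\le\frac{4\alpha^2\lambda}{1-\varrho}+\frac{2\zeta\alpha B^2}{1-\varrho}\le4\alpha+\frac{2B^2}{n\lambda+1}.$$

Subtracting $1$ from both iterates turns the start $u_0=w_0=1$ into the start $0$ with constant input $N_t=\lambda$. Hence
$$f_t=1-\lambda\bar b_{t-1}=\chi_t-\alpha\lambda(1-\zeta)\psi_{t-1}=\Delta\psi_t+\zeta\psi_{t-1}.$$
The second expression gives $|f_t|\le2$. The first then gives $|\bar b_j|\le3/\lambda$. The third gives
$$p\bar f=\psi_{p-1}+\zeta(1-\chi_{p-1})/h .$$
With $\nu=p\alpha B^2\lambda$ and $p\ge n$, we obtain $|\bar f|\le\nu^{-1/2}+2/\nu$. Since also $|\bar f|\le2$, we conclude that $\bar f^{\,2}\le9/\nu$, which is the last claim. ∎

**Proof of Lemma 10.** Consider a probe run. By Lemma 7, linearity and $B\ge1$, the `SGD` half returns a vector $w_0$ with
$$\mathbb Ew_0w_0^\top\preceq11B^2(p\mathbf\Sigma+\mathbf I)^{-1}.$$
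In the second half, let $N_t=G_t-\mathbf\Sigma w_{t-1}$. These vectors are martingale differences, (8) still holds, and (9) holds with $\mathbf\Sigma$ in place of $\lambda$.

We show by induction that $\mathbb EN_sN_s^\top\preceq2\mathbf\Sigma$. Suppose this holds for $s\le t$. The terms of (9) are uncorrelated, and functions of $\mathbf\Sigma$ commute. Lemma 13 therefore gives
$$\mathbb Ew_tw_t^\top\preceq44B^2(p\mathbf\Sigma+\mathbf I)^{-1}+2\mathbf\Sigma\sum_{s<t}b_s(\mathbf\Sigma)^2\preceq\tfrac12\mathbf I+48B^2(n\mathbf\Sigma+\mathbf I)^{-1}.$$
By the hypothesis of the lemma, $v^\top\mathbb E[w_tw_t^\top]v\le1$ almost surely. Now (8) gives the bound for $s=t+1$.

Averaging (9) over $t<p$ yields $\mathbb Egg^\top\preceq F(\mathbf\Sigma)$, where
$$F(\lambda)=11B^2\bar f^{\,2}+\frac{2\lambda}{p^2}\sum_{j=0}^{p-2}\bar b_j^{\,2}.$$
We bound $F$ in two ways. From $|\bar f|\le2$ and $\bar b_j^{\,2}\le p\sum_{t<p}b_t^2$, we get $F\le49B^2$, including at $\lambda=0$. From the second and fourth bounds of Lemma 13, we get $p\lambda F\le1584+18$. Therefore
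$$(m\lambda+B^{-2})F(\lambda)\le2\cdot1602+49\le3300. \qquad ∎$$

## Appendix C: Minimax Regret

### C.1 Proof of the Upper Bound in Theorem 5

Theorem 1 covers $K\le2^d$. It remains to obtain $O(d\sqrt T)$ for arbitrary $K$. We do this with a variant of `ProbeSGD`, for which we make no claim about running time.

The theorem of Kiefer and Wolfowitz (1960) states that every finite set of vectors $a_i\in\mathbb R^d$ carries a distribution $\pi$ such that, with $\mathbf M=\sum_i\pi(i)a_ia_i^\top$,
$$\max_i|\langle a_i,u\rangle|\le\sqrt d\,\|u\|_{\mathbf M}\quad\text{for all }u.$$
In phase $\ell$, let every $\pi_j(\cdot\mid\mathcal X)$ be the same such distribution for $\mathcal A_\ell(\mathcal X)$. Take $k_*=13$ and
$$W_\ell(\mathcal X)=\gamma\sqrt d\,\prod_{j=1}^k\|g_j\|_{\mathbf M}^{1/k}.$$
All solver runs of the phase then share one matrix $\mathbf V$. By Lemma 7, $\mathbb E\|g_j\|_{\mathbf M}^2\le11d/m$. So AM–GM gives (3) with $\varepsilon_\ell=d\sqrt{11/m}$.

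Fix $\mathcal X$ and the earlier phases, and put $s^2=\operatorname{tr}(\mathbf M\mathbf V^{-1})$. If $s=0$, all surviving features vanish and there is no error. Otherwise, define
$$U=\operatorname*{median}_j\frac{\|\hat\phi_j-\phi^*\|_{\mathbf M}}s,\qquad R=\prod_j\Big(\frac s{\|g_j\|_{\mathbf M}}\Big)^{1/k}.$$
Then $\max_{i\in\mathcal A_\ell(\mathcal X)}|\hat\mu_i-\mu_i|\le\sqrt d\,sU=UR\,W_\ell/\gamma$.

By Lemma 6(2), each term in the median has conditional second moment at most $11$. The ratio $\|g_j\|_{\mathbf M}^2/s^2$ is a convex combination of the ratios $\langle a_i,g_j\rangle^2/\|a_i\|^2_{\mathbf V^{-1}}$. Since $y\mapsto y^{-1/4}$ is convex, Lemma 6(1) gives $\mathbb E(s/\|g_j\|_{\mathbf M})^{1/2}\le2$.

Thus (5) holds for the single pair $(U,R)$, and Lemma 8 follows without a sum over arms. Lemma 9 and the first inequality of (6) give regret $O(d\sqrt T)$. ∎

### C.2 Proof of the Lower Bounds in Theorem 5

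Both constructions use standard Gaussian noise.

**Shared parameters.** Let $b=\min\{d,\lfloor\log_2K\rfloor\}$, and take $N=\lfloor d/b\rfloor$ disjoint groups of $b$ coordinates. A context picks a group uniformly. It offers all vectors in $\{\pm b^{-1/2}\}^b$ on that group, repeated as needed to fill $K$ arms. The $Nb$ parameters are independent and uniform on $\{\pm\epsilon\}$, where $\epsilon^2=Nb/(4T)$. Since $T\ge d^2$, we have $\|\phi^*\|\le1$.

Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $2T\epsilon^2/(Nb)=1/2$. By Pinsker's inequality, each sign of the played arm is wrong with probability at least $1/4$. A wrong sign costs $2\epsilon/\sqrt b$. The regret is therefore at least $T\epsilon\sqrt b/2\ge c\sqrt{dbT}$.

Setting $z_i=0$ gives the same bound in the hybrid setting, with $d_1$ in place of $d$.

**Arm-specific parameters.** A context picks $j\in[d_2]$ uniformly. Every arm has $x_i=0$, and $z_i$ is the $j$th basis vector. Independently for each $j$, one uniformly random arm has $j$th parameter $\epsilon=\sqrt{Kd_2/(4T)}$, and the other arms have $0$. Since $T\ge Kd_2^2$, all $\|\beta_i^*\|\le1$.

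Fix $j$, and compare with the instance in which all $j$th parameters vanish. Averaged over the good arm, the divergence from that instance is at most $T\epsilon^2/(2Kd_2)=1/8$. By Pinsker's and Jensen's inequalities, a round with context $j$ selects the good arm with probability at most $1/K+1/4\le3/4$. The regret is therefore at least $T\epsilon/4=\sqrt{Kd_2T}/8$.

The larger of the two bounds gives the hybrid claim. ∎
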